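# EXACT BUDGET CONDITIONS FOR INFORMATION CONSISTENCY OF STOCHASTIC KRIGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine which allocations of a simulation budget make stochastic kriging (SK) information consistent. Let $n_1\ge\dots\ge n_k$ be the numbers of replications at $k$ random design points, and let $\Lambda_r$ be the sum of the kernel eigenvalues from the $r$th onward. The condition $\sum_r\log(1+n_r\Lambda_r)=o(k)$ is sufficient for every Mercer kernel. It is also necessary for Matérn and squared exponential kernels, and for all kernels with uniformly bounded eigenfunctions. When the process variance is fitted by maximum likelihood, the exact condition has $\Lambda_r/r$ in place of $\Lambda_r$. For eigenvalues of order $r^{-\beta}$ and equal allocation, this raises the admissible budget from $o(k^\beta)$ to $o(k^{\beta+1})$, which is the minimax limit for any predictor. We also give exact conditions for mean responses outside the reproducing kernel Hilbert space and for estimated noise variances.

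## 1 INTRODUCTION

An analyst who builds a metamodel of a stochastic simulation must decide how many inputs to simulate and how often to replicate each one. Stochastic kriging (Ankenman et al. 2010) combines the resulting sample means through a Gaussian process (GP) prior. It is called information consistent if its log loss per design point approaches that of an oracle who knows the mean response.

For GP regression with a common noise variance, this property is well understood. Seeger et al. (2008) bounded the cumulative log loss by a norm in the reproducing kernel Hilbert space (RKHS) plus a log-determinant. Van der Vaart and van Zanten (2011) obtained rates outside the RKHS, and Jin et al. (2021) obtained two-sided rates for power-law spectra. Vakili et al. (2021) bounded the log-determinant when the eigenfunctions are uniformly bounded. Janz et al. (2026) noted that this hypothesis is unverified for the Matérn and squared exponential kernels, and found the sharp worst-design order of the log-determinant for both. In the white noise model, Szabó et al. (2013) showed that fitting the scale of the prior by maximum likelihood gives optimal recovery over a range of smoothness classes.

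Zhang and Chen (2021) initiated the study of replicated, heteroscedastic experiments. They assumed bounded eigenfunctions, known noise variances and a mean response in the RKHS. Their Theorem 5 gives information consistency when the total budget satisfies $B_k=O(k^b)$, where $b<\beta$ for eigenvalues $O(r^{-\beta})$ and $b$ is arbitrary for exponentially decaying eigenvalues. Treating replications as repeated design points, one can use the bounds of Janz et al. (2026) to relax this to $B_k=o(k^\beta)$ for Matérn kernels and to $\log B_k=o((k\log^dk)^{1/(d+1)})$ for squared exponential kernels in dimension $d$. These are the best conditions we know of. They are only sufficient, they depend on the allocation only through its total, and they take no advantage of fitted hyper-parameters.

In this paper, we obtain necessary and sufficient conditions for arbitrary allocations. Each has the form
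$$\frac1k\sum_{r=1}^k\log(1+n_rw_r)\to0 .$$
Our main result, Theorem 1, shows that $w_r=\Lambda_r$ for a fixed kernel and $w_r=\Lambda_r/r$ when the process variance is fitted. Theorem 2 shows that SK with a fitted variance and nugget attains the minimax order of the loss for every allocation, simultaneously over the RKHS ball and a scale of rougher classes. Theorem 4 gives the exact additional condition required by sample variances. Rougher responses and estimated variances are the two extensions proposed by Zhang and Chen (2021).

Section 2 describes the model, Section 3 states and proves the results, and Section 4 concludes.

## 2 A BRIEF REVIEW OF STOCHASTIC KRIGING

Let $\rho$ be a probability measure with compact support $\mathcal X\subset\mathbb R^d$, and let the design points $x_1,\dots,x_k$ be independent draws from $\rho$. The simulation outputs are
$$\mathcal Y_j(x_i)=f_0(x_i)+\varepsilon_j(x_i),\qquad j=1,\dots,n_i .$$
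Given the design, the errors are independent and $\mathcal N(0,V(x_i))$, with $0<\underline V\le V\le\overline V<\infty$. The function $V$ is known except in Theorem 4. The allocation is deterministic and may change arbitrarily with $k$. We label the points so that $n_1\ge\dots\ge n_k\ge1$, and put $B_k=\sum_in_i$.

Given the design, the vector $\bar{\mathcal Y}$ of sample means has density $p_0=\mathcal N(\mathbf f,\Sigma_\varepsilon)$, where $\mathbf f=(f_0(x_i))_i$ and $\Sigma_\varepsilon=\operatorname{diag}(V(x_i)/n_i)$. A kernel will always be continuous and positive semidefinite. For a nonzero kernel $K$, let $\Sigma_f=[K(x_i,x_j)]$. With a variance multiplier $\tau\ge0$ and a nugget $\eta\ge0$, SK assigns to $\bar{\mathcal Y}$ the density
$$p_{\tau,\eta}=\mathcal N(0,\mathbf S),\qquad \mathbf S=\tau\Sigma_f+\eta\mathbf I+\Sigma_\varepsilon .$$
We consider fixed, maximum likelihood and hierarchical Bayes hyper-parameters:
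$$p_{gp}=p_{1,0},\qquad \hat p(y)=\sup_{\tau,\eta\ge0}p_{\tau,\eta}(y),\qquad p_{mix}=\frac19\sum_{i,j\in\mathbb Z}2^{-|i|-|j|}\,p_{2^i,2^j}.$$

By Mercer's theorem, $K(x,x')=\sum_j\lambda_j\phi_j(x)\phi_j(x')$, with $\lambda_1\ge\lambda_2\ge\dots\ge0$ and the $\phi_j$ orthonormal in $L^2(\rho)$. The RKHS $\mathcal H$ consists of the functions $f=\sum f_j\phi_j$ with $\|f\|_K^2=\sum f_j^2/\lambda_j<\infty$. Such sums run over the positive eigenvalues.

## 3 MAIN RESULTS

For a predictor $q$, which may depend on the design, let
$$D[p_0,q]=\int p_0\log(p_0/q),\qquad R_k(f_0,q)=\mathrm E\,D[p_0,q].$$
Following Zhang and Chen (2021), we call $q$ *information consistent* if $R_k(f_0,q)=o(k)$. Like their plug-in predictor, $\hat p$ need not integrate to one. Lemma 3 will show that $\mathrm E|\log(p_0/\hat p)|=R_k(f_0,\hat p)+O(\log k)$, so consistency cannot arise from cancellation.

Define the tails of the budget and of the spectrum by
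$$N_r=\sum_{i=r}^kn_i,\qquad \Lambda_r=\sum_{j\ge r}\lambda_j,\qquad \ell_r=\Lambda_r/r,$$
with $N_r=0$ for $r>k$. A *profile* is a nonincreasing, nonnegative sequence $w$ with $w_1>0$. For a profile, set
$$L_k(w)=\sum_{r=1}^k\log(1+n_rw_r),\qquad \Psi_k(w)=1+\sum_{r=1}^k\log^+\frac{N_rw_r}{r}.$$
The first quantity will decide consistency, and the second will give the rate. Note that $\Psi_k(w)\ge\log(kw_1)$.

Constants $c,C>0$ never depend on $k$ or on the allocation, and the theorems concern all sufficiently large $k$. We write $\mu_1(\cdot)\ge\mu_2(\cdot)\ge\cdots$ for the eigenvalues of a matrix, padded with zeros, and $\succeq$ for the positive semidefinite order on matrices and kernels. Let $\mathbf T=\Sigma_\varepsilon^{-1}=\operatorname{diag}(t_i)$. For a kernel $G$, let
$$\mathbf A_G=\mathbf T^{1/2}[G(x_i,x_j)]\mathbf T^{1/2},\qquad \mathbf A=\mathbf A_K,\qquad \mathbf M=\tau\mathbf A+\eta\mathbf T .$$
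The formula for the divergence between two normal laws gives
$$2D[p_0,p_{\tau,\eta}]=\operatorname{tr}h(\mathbf M)+\mathbf f^\top\mathbf S^{-1}\mathbf f,\qquad h(t)=\log(1+t)-\frac t{1+t}.\tag{1}$$
Since $h'(t)=t/(1+t)^2$, the function $h$ is increasing and $h(ct)\ge c^2h(t)$ for $c\le1$. Moreover, for every $\epsilon>0$,
$$h(t)\ge c(1+\log t)\ \ (t\ge1),\qquad \log(1+t)\le\epsilon+C_\epsilon h(t)\ \ (t\ge0).\tag{2}$$

**Lemma 1** Let $w$ be a profile, let $a_r=N_rw_r/r$, and let $m$ be the smallest index with $a_m\le1$, called the *crossing index* of $w$.

1. $m\le3\Psi_k(w)$ and $L_k(w)\le8\Psi_k(w)$.
2. If $w'_r\le Jw_{\lceil r/J\rceil}$ for an integer $J$ and all $r$, then $\Psi_k(w')\le C_J\Psi_k(w)$, with $C_J$ depending only on $J$.
3. For $\gamma>0$ and numbers $y_r\ge0$ that may depend on $k$, $\sum_{r\le k}\log(1+y_r)=o(k)$ if and only if $\sum_{r\le k}\log(1+y_r(k/r)^\gamma)=o(k)$.
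4. $L_k(w)=o(k)$ if and only if $\Psi_k(w)=o(k)$.

*Proof.* The sequence $ra_r$ is nonincreasing, so $a_r\ge2$ for $r\le(m-1)/2$. Hence $\Psi_k(w)\ge1+\frac{m-2}{2}\log2\ge m/3$. With $j=\lceil r/2\rceil$ we have $N_j\ge jn_r$, and so $n_rw_r\le a_j$. Therefore
$$L_k(w)\le\sum_{r<m}\log(1+a_{\lceil r/2\rceil})+N_mw_m\le m\log2+2\Psi_k(w)+m\le8\Psi_k(w).$$

For part 2, let $j=\lceil r/(2J)\rceil$, so that $w_r'\le Jw_j$. If $j\ge2$, then $r\ge Jj$ and $N_rw'_r/r\le a_j$. If $j=1$, then $N_rw'_r/r\le Ja_1$. Each $j$ arises from $2J$ values of $r$, which proves the claim.

For part 3, let $0<\epsilon\le1$. We have $1+y(k/r)^\gamma\le(1+\epsilon^{-\gamma}y)\max\{1,\epsilon k/r\}^\gamma$ and $\sum_r\log^+(x/r)\le x$. Thus
$$\sum_r\log(1+y_r(k/r)^\gamma)\le\gamma\epsilon k+\epsilon^{-\gamma}\sum_r\log(1+y_r),$$
which gives the nontrivial implication. Part 4 follows from parts 1 and 3, because $a_r\le n_rw_rk/r$. □

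The next lemma extends the regret bound of Seeger et al. (2008). Splitting a kernel into a low-rank part and a remainder is a standard device (Vakili et al. 2021; Janz et al. 2026), and Wang (2026) combines it with eigenvalue interlacing. Here we also remove the most heavily replicated points, which replaces $B_k$ by $N_r$.

**Lemma 2** For $g\in\mathcal H$, $\tau>0$ and $\eta\ge\|f_0-g\|_{L^2(\rho)}^2$,
$$\mathrm E\log|\mathbf I+\tau\mathbf A|\le C\Psi_k(\tau\Lambda),\tag{3}$$
$$R_k(f_0,p_{\tau,\eta})\le\frac{\|g\|_K^2}{2\tau}+C\Psi_k(\tau\Lambda)+C\sum_i\log(1+\eta n_i),\tag{4}$$
where $C$ depends only on $\underline V$.

*Proof.* Delete the first $r-1$ rows and columns of $\mathbf A$, and then delete the first $r-1$ terms of the Mercer series. By the inequalities of Cauchy and Weyl, $\mu_{j+2r-2}(\mathbf A)$ is at most the $j$th eigenvalue of the resulting matrix. Taking its trace,
$$\sum_{j\ge2r-1}\mu_j(\mathbf A)\le\sum_{i\ge r}t_i\sum_{j\ge r}\lambda_j\phi_j(x_i)^2 .\tag{5}$$
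Define $a_r$ and $m$ as in Lemma 1 for the profile $w=\tau\Lambda/\underline V$. Then (5) gives $\mathrm E\sum_{j\ge2r-1}\mu_j(\tau\mathbf A)\le ra_r$, and hence $\mathrm E\mu_{3r-2}(\tau\mathbf A)\le a_r$. Group the first $3m-3$ eigenvalues in threes and apply Jensen's inequality. Use $\log(1+t)\le t$ for the others. This gives
$$\mathrm E\log|\mathbf I+\tau\mathbf A|\le3\sum_{r<m}\log(1+a_r)+m\le13\Psi_k(w),$$
and (3) follows from Lemma 1(2).

Now let $\mathbf g=(g(x_i))_i$ and $\mathbf e=\mathbf f-\mathbf g$. The reproducing property gives $(\mathbf u^\top\mathbf g)^2\le\|g\|_K^2\,\mathbf u^\top\Sigma_f\mathbf u$, so
$$\mathbf f^\top\mathbf S^{-1}\mathbf f=\sup_{\mathbf u}\{2\mathbf u^\top\mathbf g+2\mathbf u^\top\mathbf e-\mathbf u^\top\mathbf S\mathbf u\}\le\frac{\|g\|_K^2}{\tau}+\sum_i\frac{t_ie_i^2}{1+\eta t_i}.\tag{6}$$
Since $t_i\le n_i/\underline V$ and $\mathrm Ee_i^2\le\eta$, the $i$th summand has mean at most $\log(1+\eta n_i/\underline V)$. For positive semidefinite matrices, $|\mathbf I+\mathbf M_1+\mathbf M_2|\le|\mathbf I+\mathbf M_1||\mathbf I+\mathbf M_2|$. Hence
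$$\operatorname{tr}h(\mathbf M)\le\log|\mathbf I+\tau\mathbf A|+\sum_i\log(1+\eta t_i).$$
Substitution in (1) proves (4). □

To control maximum likelihood, we use the affinity $\operatorname{aff}(p,q)=\int\sqrt{pq}$. Jensen's inequality gives $D[p_0,q]\ge-2\log\operatorname{aff}(p_0,q)$, whether or not $q$ is normalized.

**Lemma 3** Let $k\ge2$. For each design and allocation there is a set $\mathcal G$ of at most $Ck^4$ pairs $(\tau,\eta)$, not depending on $f_0$, such that
$$\operatorname{aff}(p_0,\hat p)\le e\sum_{\mathcal G}\operatorname{aff}(p_0,p_{\tau,\eta})+e^{-k/2}.\tag{7}$$
Consequently, $\mathrm E\log^+(\hat p/p_0)\le C\log k$ and
$$D[p_0,\hat p]\ge\min\Big\{k,\ \tfrac12\inf_{\tau,\eta}D[p_0,p_{\tau,\eta}]\Big\}-C\log k.\tag{8}$$

*Proof.* Let $\mathbf z=\mathbf T^{1/2}(\bar{\mathcal Y}-\mathbf f)$, a standard normal vector. If $\operatorname{tr}\mathbf M>e^{4k}$, then $|\mathbf I+\mathbf M|>e^{4k}$, and so $p_{\tau,\eta}/p_0\le e^{|\mathbf z|^2/2-2k}$. The square root of this bound has mean $2^{k/2}e^{-k}\le e^{-k/2}$.

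Otherwise, round $\tau\operatorname{tr}\mathbf A$ and $\eta\operatorname{tr}\mathbf T$ up to the grid $\{e^{j/k}:0\le j\le4k^2\}$, ignoring $\tau$ if $\mathbf A=0$. Let $\mathcal G$ be the set of resulting pairs $(\tau',\eta')$. The rounded matrix satisfies $\mathbf M\preceq\mathbf M'\preceq e^{1/k}\mathbf M+\mathbf F$, with $\mathbf F\succeq0$ and $\operatorname{tr}\mathbf F\le2$. Thus $|\mathbf I+\mathbf M'|\le e^3|\mathbf I+\mathbf M|$ and $p_{\tau,\eta}\le e^{3/2}p_{\tau',\eta'}$. This proves (7). The bound on $\mathrm E\log^+(\hat p/p_0)$ follows from $\log^+u\le2\log(1+\sqrt u)$ and Jensen's inequality.

Finally, with $\mu_j=\mu_j(\mathbf M)$, Gaussian integration gives
$$-2\log\operatorname{aff}(p_0,p_{\tau,\eta})=\sum_j\Big[\log(1+\tfrac12\mu_j)-\tfrac12\log(1+\mu_j)\Big]+\tfrac12\mathbf f^\top(\mathbf S+\Sigma_\varepsilon)^{-1}\mathbf f.$$
The bracket vanishes at zero and has derivative $\mu/[2(1+\mu)(2+\mu)]\ge h'(\mu)/4$. Also $\mathbf S+\Sigma_\varepsilon\preceq2\mathbf S$. By (1), the right side is at least $\frac12D[p_0,p_{\tau,\eta}]$. Together with (7), this yields (8). □

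Our lower bounds use components of the kernel that spread their variance over many directions.

**Definition 1** A kernel $Q$ is *$(r,\kappa)$-flat* if, for independent $x,x'\sim\rho$,
$$\mathrm EQ(x,x)=1,\qquad \mathrm EQ(x,x)^2\le\kappa,\qquad \mathrm EQ(x,x')^2\le\kappa/r.$$

We use the following observation twice. If $y_1\ge y_2\ge\dots\ge0$ has tail sum $Y_r=\sum_{i\ge r}y_i\in(0,\infty)$, there are weights with
$$0\le\pi_i\le\min\{1,ry_i/Y_r\},\qquad \sum_i\pi_i=r.\tag{9}$$
Indeed, if $ry_r\ge Y_r$, the first $r$ minima equal one. Otherwise, the minima with $i\ge r$ sum to $r$.

**Lemma 4** Let $G$ be a kernel and let $b_1\ge\dots\ge b_m\ge0$, with $m\le k$. Suppose that for each power of two $r\le m$ with $b_r>0$ there is an $(r,\kappa)$-flat kernel $Q$ such that either

(i) $G\succeq(b_r/n_r)Q$, or

(ii) $G\succeq(rb_r/N_r)Q$ and $Q$ has rank at most $r$.

Then, with probability at least $c$,
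$$\operatorname{tr}h(\mathbf A_G)\ge c\sum_{r\le m}h(b_r),$$
where $c$ depends only on $\kappa$ and $\overline V$.

*Proof.* We use a second-moment argument of Paley–Zygmund type. Fix such an $r$. In case (i), let $\pi_i=1\{i\le r\}$. In case (ii), take the weights (9) for $y_i=n_i$. Put $\mathbf P=[\sqrt{\pi_i\pi_j}\,Q(x_i,x_j)]$, which has rank at most $r$ in both cases.

For a Gram matrix $\mathbf G$, the eigenvalues of $\mathbf T^{1/2}\mathbf G\mathbf T^{1/2}$ equal those of $\mathbf G^{1/2}\mathbf T\mathbf G^{1/2}$. They are therefore monotone in both $\mathbf G$ and $\mathbf T$. It follows that $\mu_j(\mathbf A_G)\ge b_r\mu_j(\mathbf P)/\overline V$.

Flatness gives $\mathrm E\operatorname{tr}\mathbf P=r$ and $\mathrm E\operatorname{tr}\mathbf P^2\le\kappa r+r^2\kappa/r=2\kappa r$. Let $Z_r\le r$ count the eigenvalues of $\mathbf P$ that are at least $1/2$. Then
$$\operatorname{tr}\mathbf P\le r/2+(Z_r\operatorname{tr}\mathbf P^2)^{1/2}.$$
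Taking expectations and applying the Cauchy–Schwarz inequality, we get $\mathrm EZ_r\ge r/(8\kappa)$.

For $t>0$, let $u(t)=\#\{r\le m:b_r\ge2\overline Vt\}$. Let $Z(t)=Z_r$ for the largest power of two $r\le u(t)$, with $Z(t)=0$ if $u(t)=0$. The matrix $\mathbf A_G$ has at least $Z(t)$ eigenvalues in $[t,\infty)$. Hence $X=\int_0^\infty Z(t)h'(t)\,dt\le\operatorname{tr}h(\mathbf A_G)$. Put
$$H=\int_0^\infty u(t)h'(t)\,dt=\sum_{r\le m}h\big(b_r/(2\overline V)\big)\ge c\sum_{r\le m}h(b_r).$$
We have $0\le X\le H$ and $\mathrm EX\ge H/(16\kappa)$. Therefore $X\ge H/(32\kappa)$ with probability at least $1/(32\kappa)$. □

The following assumptions are needed only for lower bounds.

**Assumption 1** There are integers $\kappa,J$ and a profile $w$ such that $\Lambda_r\le Jw_{\lceil r/J\rceil}$ for all $r$ and, whenever $w_r>0$, $K\succeq w_rQ_r$ for some $(r,\kappa)$-flat kernel $Q_r$.

**Assumption 2** Assumption 1 holds with each $Q_r$ of rank at most $r$.

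The eigenvalues of $Q_r$ have sum one and sum of squares at most $\kappa/r$. Its largest $\lfloor r/(4\kappa)\rfloor$ eigenvalues thus sum to at most $1/2$, and so $w_r\le2\Lambda_{\lceil r/(4\kappa)\rceil}$. By Lemma 1(2), Assumption 1 therefore implies
$$\Psi_k(w)\asymp\Psi_k(\Lambda),\qquad \Psi_k\big(((w_r/r)^s)_r\big)\asymp\Psi_k(\ell^s)\quad(0<s\le1).\tag{10}$$

**Lemma 5**

1. If $\sup_j\mathrm E\phi_j(x)^4<\infty$, Assumption 1 holds with $w=\Lambda$, whatever the eigenvalues. If also $\lambda_r\asymp r^{-\beta}$ with $\beta>1$, Assumption 2 holds with $w_r=cr^{1-\beta}$. If instead $\log(1/\lambda_r)\asymp r^\gamma$ for large $r$, with $\gamma>0$, Assumption 2 holds with $w_r=\lambda_r$.
2. Let $\rho$ have a bounded density that is bounded away from zero on some cube. Then Assumption 2 holds for the Matérn kernel of any smoothness $\nu>0$ with $w_r=cr^{-2\nu/d}$, and for the squared exponential kernel with $w_r=\exp(-Cr^{1/d}\log(r+1))$.

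*Proof.* Write $\psi\otimes\psi$ for the kernel $\psi(x)\psi(x')$. Take the weights (9) for $y_j=\lambda_j$, and put $Q_r=r^{-1}\sum_j\pi_j\,\phi_j\otimes\phi_j$. Then $K\succeq\Lambda_rQ_r$ and $\mathrm EQ_r(x,x)=1$. Jensen's inequality gives $\mathrm EQ_r(x,x)^2\le\sup_j\mathrm E\phi_j^4$, and orthonormality gives $\mathrm EQ_r(x,x')^2=r^{-2}\sum\pi_j^2\le1/r$.

For Assumption 2, use $Q_r=r^{-1}\sum_{j\le r}\phi_j\otimes\phi_j$, which is flat for the same reasons and satisfies $K\succeq r\lambda_rQ_r$. In the two cases, $\Lambda_r\le Cr^{1-\beta}$ and $\Lambda_r\le Ce^{-cr^\gamma}$ respectively. Thus $\Lambda_r\le Jw_{\lceil r/J\rceil}$ for large $J$.

For part 2, let $u=\lfloor r^{1/d}\rfloor$. In each case we construct a kernel $P$ of rank at most $u^d$ with
$$\mathrm EP(x,x)\ge c,\qquad P(x,x)\le C,\qquad \mathrm EP(x,x')^2\le Cu^{-d},\tag{11}$$
and take $Q_r=P/\mathrm EP(x,x)$. To bound $\Lambda_r$, we use Weyl's inequality: if $K=F+F'$ is a sum of kernels and $F$ has rank less than $r$, then $\Lambda_r\le\mathrm EF'(x,x)$.

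*Matérn kernel.* We need two standard facts. First, $\|g|_{\mathcal X}\|_K\le C\|g\|_{H^{\nu+d/2}(\mathbb R^d)}$ (Wendland 2005, Chapter 10). Second, the noise-free kriging variance given a regular grid of spacing $\delta$ in a cube is at most $C\delta^{2\nu}$ throughout that cube (Wu and Schaback 1993; Janz et al. 2026, Propositions 4–6). Applied to a cube containing $\mathcal X$, the second fact gives $\Lambda_r\le Cr^{-2\nu/d}$.

Divide the cube on which the density is bounded below into $u^d$ equal cells. Let $\psi_j$ be translates and dilates of one nonzero smooth bump, of fixed height, one inside each cell. Disjointness of the supports gives
$$\Big\|\sum_j\zeta_j\psi_j\Big\|_{H^t}^2\le Cu^{2t-d}|\zeta|^2$$
for integers $t\ge0$, and interpolation extends this to all $t\ge0$. So $\|\sum\zeta_j\psi_j\|_K^2\le Cu^{2\nu}|\zeta|^2$. By the reproducing property, $K\succeq cu^{-2\nu}P$ for $P=\sum_j\psi_j\otimes\psi_j$. Since $\mathrm E\psi_j^2\asymp u^{-d}$, (11) holds.

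*Squared exponential kernel.* Rescale so that $\mathcal X\subset[-1,1]^d$. In multi-index notation,
$$K(x,x')=\sigma^2e^{-\sum_l\theta_l(x_l-x'_l)^2}=g(x)g(x')\sum_\alpha\frac{(2\theta)^\alpha}{\alpha!}x^\alpha x'^\alpha,$$
where $g(x)=\sigma e^{-\sum\theta_lx_l^2}$ is bounded above and away from zero. Let $I=\{0,\dots,u-1\}^d$. On the diagonal, the terms outside $I$ sum to at most $Ce^{-cu\log(u+1)}$. As this holds for every $u$, we get $\Lambda_r\le C\exp(-cr^{1/d}\log(r+1))$, which is at most $Jw_{\lceil r/J\rceil}$ for large $J$.

Now let $\psi_j$ be the Chebyshev polynomials and $\psi_\alpha$ their tensor products. Put $P=u^{-d}\sum_{\alpha\in I}(g\psi_\alpha)\otimes(g\psi_\alpha)$. By the three-term recurrence, the absolute coefficients of $\psi_j$ sum to at most $3^j$. Bounding the coefficient matrix by its Frobenius norm gives
$$\sum_{\alpha\in I}\psi_\alpha\otimes\psi_\alpha\preceq u^d9^{du}\sum_{\alpha\in I}x^\alpha\otimes x^\alpha.$$
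Since $(2\theta)^\alpha/\alpha!\ge e^{-Cu\log(u+1)}$ on $I$, we obtain $K\succeq e^{-Cu\log(u+1)}P$.

It remains to check (11). The identity $\psi_{2j}=2\psi_j^2-1$ gives $\psi_j^2+\psi_{2j}^2\ge7/16$. Hence $\sum_{j<u}\psi_j^2\ge7u/64$, which yields the first bound. The second holds because $|\psi_\alpha|\le1$. For the third, $\rho$ is at most a constant multiple of the product arcsine law, under which the $\psi_\alpha$ are orthogonal. □

We can now prove the main result.

**Theorem 1** Let $f_0\in\mathcal H$ and let the allocation be arbitrary.

1. For every kernel $K$,
$$R_k(f_0,p_{gp})\le\tfrac12\|f_0\|_K^2+C\Psi_k(\Lambda),\qquad |R_k(f_0,\hat p)|\le C(1+\|f_0\|_K^2)\Psi_k(\ell).$$
In particular, $p_{gp}$ is information consistent if
$$\frac1k\sum_{r=1}^k\log(1+n_r\Lambda_r)\to0,\tag{12}$$
and $\hat p$ is information consistent if
$$\frac1k\sum_{r=1}^k\log\Big(1+\frac{n_r\Lambda_r}{r}\Big)\to0.\tag{13}$$
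2. Under Assumption 1, (12) is necessary for information consistency of $p_{gp}$. If $f_0\ne0$, (13) is necessary for that of $\hat p$.
3. Under Assumption 2, $R_k(f_0,p_{gp})\asymp\Psi_k(\Lambda)$.

The statements about $\hat p$ also hold when only $\tau$ is fitted and $\eta=0$.

*Proof.* Apply (4) with $g=f_0$ and $\eta=0$. The choice $\tau=1$ gives the first bound. For the second, take $\tau=1/m$, where $m$ is the crossing index of $\ell$. The $r$th term of $\Psi_k(\Lambda/m)$ is $\log^+(N_r\ell_r/m)$. It vanishes for $r\ge m$, and is at most $\log^+(N_r\ell_r/r)$ for $r<m$. Thus
$$R_k(f_0,\hat p)\le R_k(f_0,p_{1/m,0})\le\tfrac12m\|f_0\|_K^2+C\Psi_k(\ell).$$
Lemma 1 gives $m\le3\Psi_k(\ell)$, and Lemma 3 gives $R_k(f_0,\hat p)\ge-C\log k\ge-C\Psi_k(\ell)$. Sufficiency now follows from Lemma 1(4).

For part 2, (1) and Lemma 4(i) give
$$2R_k(f_0,p_{gp})\ge\mathrm E\operatorname{tr}h(\mathbf A)\ge c\sum_{r\le k}h(n_rw_r).\tag{14}$$
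If the last sum is $o(k)$, then $L_k(w)=o(k)$ by (2). Lemma 1(4) and (10) turn this into (12).

For $\hat p$, we bound (1) from below in three cases that cover all $(\tau,\eta)$.

- If $\eta\ge1$, then $\mathbf M\succeq\mathbf I/\overline V$, so $\operatorname{tr}h(\mathbf M)\ge ck$.
- If $\eta\le1$ and $\tau\le1/k$, then $\mathbf S\preceq(\max_xK(x,x)+1+\overline V)\mathbf I$, so $\mathbf f^\top\mathbf S^{-1}\mathbf f\ge c|\mathbf f|^2$.
- If $\tau\ge1/k$, then $\operatorname{tr}h(\mathbf M)\ge\operatorname{tr}h(\mathbf A/k)$.

Since $f_0$ is continuous and nonzero, $|\mathbf f|^2/k$ converges in probability to a positive number. Apply Lemma 4(i) to $G=K/k$, and then use (8). With $c$ depending on $f_0$, we obtain
$$R_k(f_0,\hat p)\ge c\min\Big\{k,\ \sum_{r\le k}h(n_rw_r/k)\Big\}-C\log k.$$
By (2), consistency forces $\sum_r\log(1+n_rw_r/k)=o(k)$. Lemma 1(3) then gives $\sum_r\log(1+n_rw_r/r)=o(k)$, and (13) follows from Lemma 1(4) and (10).

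For part 3, apply Lemma 4(ii) to $G=K$ with $b_r=N_rw_r/r$. By (1) and (2), $R_k(f_0,p_{gp})\ge c(\Psi_k(w)-1)$. Now use (10) and $\Psi_k(w)\to\infty$.

Finally, the upper bound for $\hat p$ used only $\eta=0$, and restricting the maximization can only increase the loss. This proves the last assertion. □

**Remark 1** The design enters part 1 only through the mean of (5). Part 1 therefore also holds for dependent designs with marginals $\rho$, such as Latin hypercubes. If the $\phi_j$ are uniformly bounded, it holds for every fixed design. Since $N_r\le B_k$, we have $\Psi_k(\Lambda)\le CB_k^{1/\beta}$ when $\lambda_r\le Cr^{-\beta}$, and $\Psi_k(\Lambda)\le C\log^{1+1/\gamma}B_k$ when $\lambda_r\le Ce^{-cr^\gamma}$. This recovers the budget conditions of Zhang and Chen (2021).

**Remark 2** Other hyper-parameters may be estimated in any manner, provided the estimated Gram matrix satisfies $C^{-1}\Sigma_f\preceq\hat\Sigma_f\preceq C\Sigma_f$. Comparing determinants and quadratic forms shows that the plug-in predictor lies between $|\mathbf I+C\mathbf A|^{-1/2}p_{1/C,0}$ and $|\mathbf I+C\mathbf A|^{1/2}p_{C,0}$. By Lemma 2, (12) remains sufficient.

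The proof in Zhang and Chen (2021) uses the stronger property $\hat\Sigma_f^{-1}\Sigma_f-\mathbf I\to0$. Some property of this kind must be assumed, because convergence of the estimator is not enough. For example, let $\rho$ be uniform on $[0,1]$, $\phi_j(x)=\sqrt2\cos(\pi jx)$ and $\lambda_j(\theta)=e^{-j}+\theta j^{-2}$. Take $\hat\theta=1/k\to0$ and $n_i=k^2$. Lemma 4(i) with $b_r=k/r$ gives $R_k\ge ck$, although the limiting kernel has exponential eigendecay.

**Remark 3** Necessity can fail without Assumption 1. Let $\mathcal X=\{0\}\cup\{1/j:j\ge1\}$, $\rho(\{1/j\})\propto j^{-2}$ and $K(x,x')=x\,1\{x=x'\}$. Then $\lambda_j\asymp j^{-3}$, but $\mathbf A$ has expected rank $O(\sqrt k)$. Hence $R_k(f_0,p_{gp})=O(\sqrt k\log B_k)$, which is $o(k)$ for every polynomial budget.

We next allow rougher mean responses and compare SK with all other predictors. For $0<s\le1$, let $\mathcal F_s$ consist of the functions $f=\sum f_j\phi_j$ in $L^2(\rho)$ with
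$$\|f\|_{[s]}^2=\sum_jf_j^2\lambda_j^{-s}\le1.$$
Thus $\mathcal F_1$ is the unit ball of $\mathcal H$. Neither $\hat p$ nor $p_{mix}$ uses knowledge of $s$. Our use of affinities in the lower bound follows the general approach of Haussler and Opper (1997).

**Theorem 2** Let $0<s\le1$ and let the allocation be arbitrary.

1. For every kernel $K$, and for both $q=\hat p$ and $q=p_{mix}$,
$$\sup_{f_0\in\mathcal F_s}|R_k(f_0,q)|\le C\Psi_k(\ell^s).$$
2. Under Assumption 2, every design-dependent probability density $q$ satisfies
$$\sup_{f_0\in\mathcal F_s}R_k(f_0,q)\ge c\Psi_k(\ell^s).$$
Also, $\sup_{f_0\in\mathcal F_s}R_k(f_0,\hat p)\ge c\min\{k,\Psi_k(\ell^s)\}-C\log k$.

Hence $\hat p$ and $p_{mix}$ are information consistent uniformly over $\mathcal F_s$ if $L_k(\ell^s)=o(k)$. Under Assumption 2, if this condition fails, then neither $\hat p$ nor any probability density is.

*Proof.* Let $v=\ell^s$, with $a_r=N_rv_r/r$ and crossing index $m$. For large $k$ we have $m\ge2$. With the convention $m/0=\infty$, choose
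$$\eta=\min\{v_{m-1},\,m/N_m\},\qquad \tau=\frac{\eta^{1-1/s}}m,\qquad g=\sum_{j:\ \lambda_j^s>\eta}f_j\phi_j,$$
where the $f_j$ are the coefficients of $f_0$. Then $\|f_0-g\|_{L^2(\rho)}^2\le\eta$ and $\|g\|_K^2/\tau\le m$. Furthermore,
$$v_m\le\eta,\qquad N_m\eta\le m,\qquad 1\le v_r/\eta\le a_r\quad(r<m).$$
The last inequality holds because $v_r/v_{m-1}\le a_r/a_{m-1}\le a_r$ and $v_rN_m/m\le a_r$.

These relations give $\sum_i\log(1+\eta n_i)\le L_k(v)+m$. They also show that
$$\frac{N_r\tau\Lambda_r}{r}=\frac{N_rv_r}{m}\Big(\frac{v_r}{\eta}\Big)^{1/s-1}$$
is at most $1$ for $r\ge m$, and at most $a_r^{1/s}$ for $r<m$. So $\Psi_k(\tau\Lambda)\le\Psi_k(v)/s$. By (4) and Lemma 1, $R_k(f_0,p_{\tau,\eta})\le C\Psi_k(v)$. Together with Lemma 3, this proves part 1 for $\hat p$.

For $p_{mix}$, round $\tau$ and $\eta$ up to powers of two. This increases the bound (4) by at most a constant factor. The mixture weight costs at most $C+|\log\tau|+|\log\eta|$. This is at most $C\Psi_k(v)$, because $v_1/a_1\le\eta\le v_1$, $\log a_1\le\Psi_k(v)$ and $m\le3\Psi_k(v)$.

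For part 2, let $v_r=(w_r/r)^s$, and now let $m$ be the number of indices with $a_r=N_rv_r/r>1$. For the powers of two $r\le m$, let $\xi_r$ be independent centered GPs with kernels $Q_r$. Since $K\succeq w_rQ_r$, the inclusion theorem of Aronszajn (1950) shows that the RKHS of $Q_r$ lies in $\mathcal H$, with $\|\cdot\|_K^2\le\|\cdot\|_{Q_r}^2/w_r$. That space has dimension at most $r$, so $\mathrm E\|\xi_r\|_K^2\le r/w_r$. Also $\mathrm E\|\xi_r\|_{L^2(\rho)}^2=1$. Hölder's inequality yields $\mathrm E\|\xi_r\|_{[s]}^2\le1/v_r$. The process
$$\xi=\sum_{r=1,2,4,\ldots\le m}\Big(\frac{rv_r}{4m}\Big)^{1/2}\xi_r$$
therefore has $\mathrm E\|\xi\|_{[s]}^2\le1/2$, and lies in $\mathcal F_s$ with probability at least $1/2$. Let $G$ be its kernel, and let $\Pi$ be its law conditioned on $\mathcal F_s$. Neither depends on the design points.

Apply Lemma 4(ii) with $b_r=N_rv_r/(4m)$. For $r\le m$ we have $N_rv_r/m\ge1$, and $\sum_{r\le m}\log(m/r)\le m$. By (2), with probability at least $c$,
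$$\operatorname{tr}h(\mathbf A_G)\ge c\sum_{r\le m}\Big(1+\log a_r-\log\frac mr\Big)\ge c(\Psi_k(v)-1).\tag{15}$$

Fix the design, write $p^f$ for the density of $\bar{\mathcal Y}$ under mean response $f$, and let $\xi'$ be an independent copy of $\xi$. The affinity of $p^\xi$ and $p^{\xi'}$ is $\exp(-\frac18\sum_it_i(\xi-\xi')(x_i)^2)$. For any density $q$, the Cauchy–Schwarz inequality and Gaussian integration give
$$\mathrm E_\Pi\operatorname{aff}(p^f,q)\le2\int\sqrt q\;\mathrm E_\xi\sqrt{p^\xi}\le2\big[\mathrm E\operatorname{aff}(p^\xi,p^{\xi'})\big]^{1/2}=2\,|\mathbf I+\tfrac12\mathbf A_G|^{-1/4}.\tag{16}$$
Since $\log(1+t/2)\ge h(t)/2$, Jensen's inequality yields $\mathrm E_\Pi D[p^f,q]\ge\frac14\operatorname{tr}h(\mathbf A_G)-2\log2$. Applying (16) to each term of (7) similarly yields
$$\mathrm E_\Pi D[p^f,\hat p]\ge\min\{k,\tfrac14\operatorname{tr}h(\mathbf A_G)\}-C\log k.$$
Average over the design and use (15) and (10). The final assertion follows from Lemma 1(4). □

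For the usual kernels, these conditions can be made explicit.

**Corollary 3** Consider the kernels for which Lemma 5 verifies Assumption 2. For the Matérn kernel, put $\beta=1+2\nu/d$. In the polynomial and Matérn cases, information consistency holds if and only if
$$\frac1k\sum_{i=1}^k\log\Big(1+\frac{n_i}{k^a}\Big)\to0.\tag{17}$$
Here $a=\beta-1$ for $p_{gp}$ at any $f_0\in\mathcal H$, $a=\beta$ for $\hat p$ at any nonzero $f_0\in\mathcal H$, and $a=s\beta$ for $\hat p$ uniformly over $\mathcal F_s$. Under equal allocation, the necessary and sufficient conditions are as follows.

| Kernel | $p_{gp}$ | $\hat p$ | $\hat p$ over $\mathcal F_s$ |
|---|---|---|---|
| $\lambda_r\asymp r^{-\beta}$, or Matérn | $B_k=o(k^\beta)$ | $B_k=o(k^{\beta+1})$ | $B_k=o(k^{s\beta+1})$ |
| $\log(1/\lambda_r)\asymp r^\gamma$ | $\log B_k=o(k^{\gamma/(1+\gamma)})$ | same | same |
| Squared exponential | $\log B_k=o((k\log^dk)^{1/(d+1)})$ | same | same |

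*Proof.* By (10) and Lemma 1, we may replace $\Lambda$ by the profile $w$ of Lemma 5. In the first row, the relevant profile is then of order $r^{-a}$, and Lemma 1(3) gives (17).

In the other rows, let $n_i=n$ and $u=e+\log n$. For large $r$, the negative logarithm of each relevant profile is of order $r^\gamma$ or $r^{1/d}\log r$ respectively. Split the sum defining $L_k$ where this quantity reaches order $u$. This gives $L_k\asymp u\min\{k,u^{1/\gamma}\}$ and $L_k\asymp u\min\{k,(u/\log u)^d\}$. These are $o(k)$ exactly under the stated conditions, since $\log B_k=u+O(\log k)$. □

Finally, suppose that $V$ is unknown. Let $p_{sv}$ be $p_{gp}$ with each $V(x_i)$ replaced by the sample variance $\hat V_i$ at $x_i$. The expectation in $R_k$ now includes the $\hat V_i$.

**Theorem 4** Let $f_0\in\mathcal H$ and let all $n_i\ge4$. For every kernel $K$,
$$R_k(f_0,p_{sv})\le\tfrac12\|f_0\|_K^2+C\Psi_k(\Lambda)+\sum_i\frac1{n_i-3}.$$
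Under Assumption 1, $p_{sv}$ is information consistent if and only if (12) holds and $k^{-1}\sum_i1/n_i\to0$.

*Proof.* The ratios $W_i=\hat V_i/V(x_i)\sim\chi^2_{n_i-1}/(n_i-1)$ are independent of the design and of $\bar{\mathcal Y}$. Put $\mathbf W=\operatorname{diag}(W_i)$ and $\varphi(t)=\log t+1/t-1\ge0$. As in (1),
$$2D[p_0,p_{sv}]=\operatorname{tr}\varphi(\mathbf W+\mathbf A)+\mathbf f^\top(\Sigma_f+\mathbf W\Sigma_\varepsilon)^{-1}\mathbf f .$$
The last term is at most $\|f_0\|_K^2$, as in (6), while
$$\operatorname{tr}\varphi(\mathbf W+\mathbf A)\le\sum_i\varphi(W_i)+\log|\mathbf I+\mathbf W^{-1/2}\mathbf A\mathbf W^{-1/2}|.$$
We have $\mathrm E\log W_i\le0$ and $\mathrm EW_i^{-1}=1+2/(n_i-3)\le3$. Replacing $t_i$ by $t_i/W_i$ therefore multiplies the mean of the right side of (5) by at most three, and the proof of (3) applies. This proves the bound and sufficiency.

Conversely, consistency implies $\mathrm E\operatorname{tr}\varphi(\mathbf W+\mathbf A)=o(k)$. The function $\varphi_+(t)=\varphi(\max\{t,1\})$ is nondecreasing and at most $\varphi$. Hence $\mathrm E\operatorname{tr}\varphi_+(\mathbf W)$ and $\mathrm E\operatorname{tr}\varphi_+(\mathbf A)$ are both $o(k)$. The number $\mathrm E\varphi_+(W_i)$ is positive and depends only on $n_i$. So, for each fixed $n$, only $o(k)$ indices have $n_i\le n$. This gives $\sum_i1/n_i=o(k)$.

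Fix $\epsilon\in(0,1)$ and let $Z=\#\{i:W_i<1-\epsilon\}$. Chebyshev's inequality gives $\mathrm EZ=o(k)$. Since $\mathbf W\succeq(1-\epsilon)\mathbf I$ on a subspace of codimension $Z$, the min-max principle gives
$$\#\{j:\mu_j(\mathbf A)\ge2\epsilon\}\le Z+\frac{\operatorname{tr}\varphi(\mathbf W+\mathbf A)}{\varphi(1+\epsilon)},$$
which has mean $o(k)$. Now $h(t)\le h(2\epsilon)+h(2)1\{t\ge2\epsilon\}+C\varphi_+(t)$. Letting $k\to\infty$ and then $\epsilon\to0$ shows that $\mathrm E\operatorname{tr}h(\mathbf A)=o(k)$. Condition (12) follows from the second inequality in (14), as before. □

**Remark 4** These results have three consequences for experiment design. First, the total budget does not decide consistency: any budget $e^{o(k)}$ satisfies (12) if all but one point receive a single replication. Second, under polynomial eigendecay and equal allocation, fitting the process variance permits $k$ times as many replications per point. Third, the shallow designs recommended by Zhang and Chen (2021) for known variances are not information consistent with raw sample variances if the number of replications stays bounded. For a fixed Matérn kernel and $n\ge4$ replications per point, the exact range is $n\to\infty$ with $n=o(k^{2\nu/d})$.

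The upper limits on $n$ do not mean that extra replications harm estimation of $f_0$. They mark the point at which the oracle's density concentrates faster than the predictor can follow with $k$ design points.

## 4 CONCLUSIONS

Information consistency of SK is governed by a sum that pairs the $r$th largest number of replications with the $r$th tail of the kernel spectrum. Fitting the process variance divides that tail by $r$. For the standard kernels, SK with a fitted variance and nugget is consistent uniformly over $\mathcal F_s$ whenever any predictor is. Our necessity results assume independent design points, a deterministic allocation and normal errors, and we treated sample variances only for a fixed kernel. Sequential designs, and exact conditions under joint estimation of length scales and noise variances, are left for future work.

## REFERENCES

Ankenman, B. E., B. L. Nelson, and J. Staum. 2010. "Stochastic Kriging for Simulation Metamodeling". *Operations Research* 58:371–382.

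Aronszajn, N. 1950. "Theory of Reproducing Kernels". *Transactions of the American Mathematical Society* 68:337–404.

Haussler, D., and M. Opper. 1997. "Mutual Information, Metric Entropy and Cumulative Relative Entropy Risk". *Annals of Statistics* 25:2451–2492.

Janz, D., A. Akhavan, and A. B. Tsybakov. 2026. "Maximum Effective Dimension and Information Gain". arXiv:2608.24450.

Jin, H., P. K. Banerjee, and G. Montúfar. 2021. "Learning Curves for Gaussian Process Regression with Power-Law Priors and Targets". arXiv:2110.12231.

Seeger, M. W., S. M. Kakade, and D. P. Foster. 2008. "Information Consistency of Nonparametric Gaussian Process Methods". *IEEE Transactions on Information Theory* 54:2376–2382.

Szabó, B. T., A. W. van der Vaart, and J. H. van Zanten. 2013. "Empirical Bayes Scaling of Gaussian Priors in the White Noise Model". *Electronic Journal of Statistics* 7:991–1018.

Vakili, S., K. Khezeli, and V. Picheny. 2021. "On Information Gain and Regret Bounds in Gaussian Process Bandits". In *Proceedings of the 24th International Conference on Artificial Intelligence and Statistics*, 82–90.

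van der Vaart, A., and H. van Zanten. 2011. "Information Rates of Nonparametric Gaussian Process Methods". *Journal of Machine Learning Research* 12:2095–2119.

Wang, H. 2026. "Convergence Rates of GP-UCB with Estimated Covariance Parameters". arXiv:2612.01049.

Wendland, H. 2005. *Scattered Data Approximation*. Cambridge University Press.

Wu, Z., and R. Schaback. 1993. "Local Error Estimates for Radial Basis Function Interpolation of Scattered Data". *IMA Journal of Numerical Analysis* 13:13–27.

Zhang, Y., and X. Chen. 2021. "Information Consistency of Stochastic Kriging and Its Implications". In *Proceedings of the 2021 Winter Simulation Conference*.
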